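\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Uball}{{\mathbb B}}
\newcommand{\GE}{{\rm GE}}
\newcommand{\Sol}{{\rm Sol}(F,C)}
\newcommand{\Der}{{\rm D}}
\newcommand{\Lpol}{L_{\rm pol}}
\newcommand{\Lell}{L_{\rm ell}}
\newcommand{\ball}[2]{{\rm B}(#1,#2)}
\newcommand{\dist}[2]{{\rm dist}(#1,#2)}
\newcommand{\exc}[2]{{\rm exc}(#1,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On linear set-valued inclusions with polynomial uncertainty:
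error bound exponents and their degree threshold, with applications to optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized equations of the form $F(x)\subseteq C$ describe robust and semi-infinite constraints. This paper treats the case where $C$ is a polyhedral cone and $F(x)=\{f(x,\omega):\omega\in\Omega\}$, with $f$ affine in $x\in\R^n$ and polynomial of degree at most $d$ in $\omega\in\Omega\subset\R^k$. Assuming only that a solution exists, one seeks the least $L$ such that, on bounded sets, the $L$-th power of the distance from the solution set is at most a multiple of the excess of $F(x)$ over $C$. For polytopes $\Omega$ and any $k\ge2$, the worst-case exponent is exactly $1$, $2^n$ and $6^n$ for $d=1,2,3$. For $d\ge4$ it lies between $\lfloor d/2\rfloor^{nk}$ and $(k+1)^n(d-1)^{nk}$. For ellipsoids and $k\ge2$ it is exactly $2^n$ and $4^n$ for $d=1,2$, and it is unbounded in $k$ for $d\ge3$. As applications, a counterpart of Sturm's error bound is obtained for every feasible copositive system, and exact penalty functions are derived without constraint qualifications. For copositive matrices of order $N$ the worst exponent is $2^{\Theta(N^2)}$, whereas it is at most $2^{N-1}$ in the semidefinite case.
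\end{abstract}

\section{Introduction}

An error bound estimates the distance from a feasible region through the amount by which the constraints are violated. Two classical theorems show what can be expected when nothing beyond solvability is assumed. For finitely many linear inequalities, Hoffman \cite{Hoff52} proved that the distance is at most a multiple of the violation. For a linear matrix inequality, Sturm \cite{Stur00} proved that the same is true on bounded sets once the distance is raised to a suitable power of $2$. A linear matrix inequality is an infinite linear system, in which the index enters through a quadratic form. One may therefore ask what becomes of these theorems for other infinite linear systems, such as those arising when constraints must hold for all values of an uncertain parameter.

A convenient format for this question is the generalized equation
\[
 \text{find $x\in\R^n$ such that $F(x)\subseteq C$}, \tag{GE}
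\]
where $F:\R^n\rightrightarrows\R^m$ and $C\subseteq\R^m$ is a closed convex cone. Its solution set is denoted by $\Sol$, and its violation is measured by the excess $\exc{F(x)}{C}=\sup_{y\in F(x)}\dist{y}{C}$. Error bounds for $(\GE)$ were studied by convex analysis in \cite{Cast99,Uder19b}, and through the property of metric $C$-increase by Uderzo in \cite{Uder19}, which is the starting point of this work. That property gives a linear error bound. When it holds around a solution, however, it forces some value of $F$ to lie in the interior of $C$ (Remark \ref{rem:slater}). Here no qualification of this kind is imposed. The mappings considered have the form
\begin{equation}\label{eq:F}
 F(x)=\{f(x,\omega):\ \omega\in\Omega\},\qquad f(x,\omega)=A(\omega)x+b(\omega),
\end{equation}
where $\Omega\subset\R^k$ is a polytope or a solid ellipsoid, and the entries of $A$ and $b$ are polynomials of degree at most $d$, with $d\ge1$.

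\begin{example}
(i) With $C=\R^m_+$, problem $(\GE)$ is the robust counterpart, in the sense of \cite{BenNem98}, of a system of uncertain linear inequalities. Degrees $d\ge2$ occur as soon as uncertain quantities, such as the returns of successive periods, are multiplied together.

(ii) Let $M(x)$ be a symmetric matrix depending affinely on $x$, and take $f(x,\omega)=\omega^\top M(x)\omega$ and $C=\R_+$. If $\Omega=[-1,1]^k$, then $(\GE)$ is a linear matrix inequality. If $\Omega$ is the standard simplex, it requires $M(x)$ to be copositive.

(iii) With $m=1$ and $C=\R_+$, the solution sets are the affine sections of the cone of polynomials of degree at most $d$ that are nonnegative on $\Omega$.
\end{example}

A solvable problem $(\GE)$ is said to have an \emph{error bound with exponent} $L\ge1$ if for every $R>0$ there is $\kappa>0$ such that
\begin{equation}\label{eq:EB}
 \dist{x}{\Sol}^{L}\le\kappa\,\exc{F(x)}{C}\qquad\text{whenever }\|x\|\le R .
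\end{equation}
For data as in \eqref{eq:F} and a polyhedral cone $C$, some exponent exists by the \L ojasiewicz inequality. Let $\Lpol(n,k,d)$ be the infimum of the exponents that are valid for all such solvable problems in which $\Omega$ is a polytope. The dimension $m$ and the numbers of facets of $C$ and $\Omega$ are unrestricted. Define $\Lell(n,k,d)$ in the same way for ellipsoids.

The main results, Theorems \ref{thm:main} and \ref{thm:sharp}, determine when these quantities stay bounded as the number $k$ of uncertain parameters grows, and give their exact values in all such cases. For $k\ge2$ the outcome is as follows.
\[
\begin{array}{c|cccc}
 & d=1 & d=2 & d=3 & d\ge4\\ \hline
 \Lpol & 1 & 2^n & 6^n & \text{unbounded in $k$}\\
 \Lell & 2^n & 4^n & \text{unbounded in $k$} & \text{unbounded in $k$}
\end{array}
\]
For $k=1$ the value is $d^n$. For $d\ge4$ one has
\[
 \lfloor d/2\rfloor^{nk}\le\Lpol(n,k,d)\le(k+1)^n(d-1)^{nk},
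\]
so that $\log\Lpol$ has the order $nk\log d$. The exact values in the unbounded cases are not determined here. The constant $\kappa$ depends on the data and is not estimated.

The first column of the table belongs to the theories of Hoffman and Sturm. For ellipsoids with $d=2$, and for $k=1$, the problem has a semidefinite representation. This needs auxiliary variables for each scalar constraint, so a direct use of Sturm's theorem gives exponents that grow with the number of constraints. For general polynomial data, not necessarily affine in $x$, explicit exponents were found by Li, Mordukhovich, Nghia and Pham \cite{LMNP18}. They are exponential in $nk$ already in low degree. Effective \L ojasiewicz inequalities for related classes are given in \cite{Koll99,BoLiYa14,BasMoh24}. The results above show that exponential growth in $nk$ is unavoidable from degree four on, even for data affine in $x$. For such data on polytopes, the dependence on $k$ disappears below that degree.

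Error bounds without qualification conditions for cones other than the semidefinite one are developed in \cite{Lour21,LiLoPo21}. The amenable cones of \cite{Lour21} are facially exposed, which the copositive cone is not \cite{Dick11}.

The approach taken here reverses the viewpoint of metric $C$-increase. That property asks how much the violation can be reduced within a ball. The property used below, called $C$-escape, asks how large it can be made. For convex semialgebraic residuals, $C$-escape with order $\gamma$ gives the exponent $\gamma^n$. The proof lowers the dimension one step at a time, as facial reduction does \cite{BorWol81,Stur00}, but it needs no description of faces.

The paper is organized as follows. Section 2 gathers notation, standard facts and a lemma on shrinking convex sets. Section 3 introduces $C$-escape and establishes it for the mappings \eqref{eq:F}. Section 4 derives the error bounds and the corresponding lower estimates. Section 5 deals with copositive programming and exact penalization.

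\section{Technical preliminaries}

All norms are Euclidean, and matrices carry the Frobenius norm. The closed ball with center $x$ and radius $r$ is $\ball{x}{r}$, and $\Uball=\ball{0}{1}$. For a set $S$, put $\ball{S}{r}=\{x:\dist{x}{S}\le r\}$. Write $[t]_+=\max\{t,0\}$ and $\Delta_N=\{\omega\in\R^N_+:\sum_i\omega_i=1\}$. Two nonnegative functions are \emph{equivalent} if each is at most a constant multiple of the other. The letter $K$ stands for positive constants which may change from line to line. They may depend on the fixed data, but not on the running variables or on the index of a sequence.

\begin{remark}\label{rem:facts}
The following standard facts will be used.

(i) A convex body $S\subset\R^p$ with inradius $\rho$ has width at most $(p+1)\rho$ in some direction. Indeed, if $z$ is its centroid, then $z-S\subseteq p(S-z)$, so $S-S\subseteq(p+1)(S-z)$. On the other hand, $S-S$ contains the ball centered at $0$ whose radius is the minimal width of $S$.

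(ii) A semialgebraic set-valued mapping with nonempty values has a semialgebraic selection. If $\zeta:(0,\epsilon_0)\to\R^p$ is bounded and semialgebraic, there is an integer $N\ge1$ such that $\zeta(t^N)$ is given, for small $t>0$, by a convergent power series in $t$ (see \cite{BoCoRo98}).

(iii) The resultant of $N$ forms of degree $e\ge1$ in $N$ variables is a homogeneous polynomial of degree $Ne^{N-1}$ in their coefficients. It vanishes exactly when the forms have a common nonzero complex root (see \cite[Ch.~3]{CoLiOS05}).

(iv) Let $C=\{y:\ip{a_i}{y}\ge0,\ i=1,\dots,l\}$. By Hoffman's theorem, $\dist{y}{C}$ is equivalent to $\max_i[-\ip{a_i}{y}]_+$. Hence, for $F$ as in \eqref{eq:F}, the function $\exc{F(\cdot)}{C}$ is equivalent to a finite maximum of \emph{scalar residuals}
\begin{equation}\label{eq:res}
 \phi(x)=\max_{\omega\in\Omega}\,[-q(x,\omega)]_+ ,
\end{equation}
where $q$ is real-valued, affine in $x$ and of degree at most $d$ in $\omega$. Both the excess and the scalar residuals are finite, convex and semialgebraic.
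\end{remark}

\begin{remark}\label{rem:slater}
If $F$ is metrically $C$-increasing around $\bar x$ in the sense of \cite{Uder19}, there are $a>1$, $r>0$ and a point $u$ such that $\ball{F(u)}{ar}\subseteq\ball{F(\bar x)+C}{r}$. When $\bar x\in\Sol$, the right-hand side lies in $\ball{C}{r}$. Every unit vector $v$ of the dual cone then satisfies $\ip{v}{y}\ge(a-1)r$ for all $y\in F(u)$. Thus $\ball{F(u)}{(a-1)r}\subseteq C$.
\end{remark}

If the members of a shrinking family of convex sets are thin, each of them is thin in some direction. The next lemma says that in the semialgebraic case one direction serves for all.

\begin{lemma}\label{lem:thin}
Let $(S_\epsilon)_{\epsilon>0}$ be a semialgebraic family of convex bodies in $\R^p$, $p\ge1$, nondecreasing in $\epsilon$, with $0\in S_\epsilon\subseteq R\Uball$. Suppose that, for some $\alpha>0$, the inradius of $S_\epsilon$ is $O(\epsilon^\alpha)$ as $\epsilon\to0^+$. Then there are a unit vector $v$ and a constant $K$ such that
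\[
 |\ip{v}{x}|\le K\epsilon^\alpha,\qquad\forall\epsilon>0,\ \forall x\in S_\epsilon .
\]
\end{lemma}

\begin{proof}
By Remark \ref{rem:facts}(i) and since $0\in S_\epsilon$, for small $\epsilon$ there is a unit vector $v_\epsilon$ with $|\ip{v_\epsilon}{x}|\le K\epsilon^\alpha$ on $S_\epsilon$. Let $v$ be a cluster point of $v_\epsilon$ as $\epsilon\to0^+$. By Remark \ref{rem:facts}(ii), one can select a maximizer $\zeta(\epsilon)$ of $|\ip{v}{\cdot}|$ on $S_\epsilon$ so that $\zeta(t^N)=\sum_{i\ge0}a_it^i$ for small $t>0$.

Put $\epsilon=t^N$. For $\lambda\in(0,1]$, the point $\zeta(\lambda^Nt^N)$ belongs to $S_\epsilon$. The terms of the series with $i\ge N\alpha$ add up to $O(t^{N\alpha})$, so
\[
 \Big|\sum_{i<N\alpha}\ip{v_\epsilon}{a_i}\,t^i\lambda^i\Big|\le Kt^{N\alpha},\qquad\forall\lambda\in(0,1].
\]
The sum is a polynomial in $\lambda$ of bounded degree. Its coefficients therefore satisfy a bound of the same kind, that is, $|\ip{v_\epsilon}{a_i}|\le Kt^{N\alpha-i}$ for $i<N\alpha$. In the limit one gets $\ip{v}{a_i}=0$ for all $i<N\alpha$. Hence $|\ip{v}{\zeta(\epsilon)}|\le K\epsilon^\alpha$ for small $\epsilon$. The remaining values of $\epsilon$ are covered by the inclusion $S_\epsilon\subseteq R\Uball$.
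\end{proof}

\section{$C$-escaping mappings}

A basic tool of \cite{Uder19} is the identity $\exc{\ball{y}{r}}{C}=\dist{y}{C}+r$, valid for $y\notin C$. In particular, a ball centered outside $C$ protrudes from $C$ by at least its radius. The following definition asks for a H\"older version of this behaviour from the images under $F$ of balls of every dimension.

\begin{definition}\label{def:esc}
A function $\phi:\R^n\to[0,+\infty)$ is \emph{escaping with order} $\gamma\ge1$ if, for every affine subspace $E\subseteq\R^n$ and every $R>0$, there is $\eta>0$ such that
\[
 \sup_{u\in E\cap\ball{x}{r}}\phi(u)\ge\eta r^\gamma
\]
for all $r\in(0,1]$ and all $x\in E\cap R\Uball$ with $\phi(x)>0$. A mapping $F$ is \emph{$C$-escaping with order} $\gamma$ if $\exc{F(\cdot)}{C}$ is escaping with order $\gamma$.
\end{definition}

The property passes to equivalent functions and to finite maxima, with the same order. This is why the number of constraints will play no role. A first sufficient condition is algebraic.

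\begin{proposition}\label{pro:alg}
Let $\phi:\R^n\to[0,+\infty)$ be convex. Suppose that there are nonzero polynomials $p_1(x,s),\dots,p_l(x,s)$, each of degree at most $D\ge1$ in $x$, such that $\prod_ip_i(x,\phi(x))=0$ whenever $\phi(x)>0$. Then $\phi$ is escaping with order $D$.
\end{proposition}

\begin{proof}
After a translation, let $E$ be a linear subspace. The case $E=\{0\}$ is trivial. Choose $v\in\R^n$ such that no $p_i(v,\cdot)$ is the zero polynomial. Then $p_i(x+\tau v,s)$ is a nonzero polynomial in $(x,\tau,s)\in E\times\R\times\R$. Divide it by the highest possible power of $\tau$ and call the quotient $\hat p_i(x,\tau,s)$. If $x\in E$ and $\phi(x)>0$, then $\prod_i\hat p_i(x,\tau,\phi(x+\tau v))$ vanishes for small $\tau\ne0$, and hence, by continuity, for $\tau=0$. Write
\[
 \hat p_i(x,0,s)=s^{\beta_i}\big(g_i(x)+s\,h_i(x,s)\big),
\]
where $g_i$ is a nonzero polynomial on $E$ of degree at most $D$. It follows that
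\begin{equation}\label{eq:ming}
 \min_i|g_i(u)|\le K\phi(u)\qquad\text{for all $u\in E\cap(R+1)\Uball$ with $\phi(u)>0$}.
\end{equation}

Now take $x\in E\cap R\Uball$ with $\phi(x)>0$, and $r\in(0,1]$. The zero set of $\phi$ is closed and convex, so there is a closed half $H$ of the unit ball of $E$ such that $\phi>0$ on $x+rH$. Measure polynomials on $E$ by the norm of their coefficient vectors. The norms of $g_i(x+\cdot)$ are bounded away from zero for $x\in E\cap R\Uball$. Hence $g_i(x+r\,\cdot)$ has norm at least $\eta_1r^D$, with $\eta_1>0$ independent of $x$ and $r$.

For polynomials $G_1,\dots,G_l$ of degree at most $D$ and norm one, the number $\max_H\min_i|G_i|$ is positive, because their product cannot vanish on $H$. By compactness it has a lower bound $\eta_2>0$ independent of the $G_i$ and of the half-ball $H$. Thus some $u\in x+rH$ satisfies $\min_i|g_i(u)|\ge\eta_1\eta_2r^D$, and \eqref{eq:ming} completes the proof.
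\end{proof}

For the residuals \eqref{eq:res} this criterion gives an order that grows with $k$. To remove that dependence, a different one is needed. Say that a pair $(\Omega,d)$, with $\Omega\subset\R^k$ compact, has \emph{property} $({\rm P}_\gamma)$ if the following holds. Let $U:\R^k\to\R^p$ be any polynomial mapping of degree at most $d$, let $(c_j)$ be a bounded sequence in $\R^p$, and put $q_j=\ip{c_j}{U(\cdot)}$. Let $r_j\in(0,1]$ and $\epsilon_j>0$ satisfy $\epsilon_j/r_j^\gamma\to0$ and
\begin{equation}\label{eq:star}
 q_j(\omega)+\epsilon_j\ge r_j\|U(\omega)\|,\qquad\forall\omega\in\Omega .
\end{equation}
Then $q_j\ge0$ on $\Omega$ for all large $j$.

Observe that \eqref{eq:star} means that $\ip{c}{U(\cdot)}\ge-\epsilon_j$ on $\Omega$ for every $c\in\ball{c_j}{r_j}$.

\begin{lemma}\label{lem:seq}
If $(\Omega,d)$ has property $({\rm P}_\gamma)$, every scalar residual \eqref{eq:res} is escaping with order $\gamma$.
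\end{lemma}

\begin{proof}
Otherwise there are an affine subspace $E$, a bounded sequence $x_j\in E$ and radii $\rho_j\in(0,1]$ such that $\phi(x_j)>0$ and
\[
 \delta_j:=\max_{E\cap\ball{x_j}{\rho_j}}\phi=o(\rho_j^\gamma).
\]
Identify $E$ isometrically with $\R^{p-1}$, and let $\|x_j\|\le R$ in these coordinates. On $E$ one has $q(x,\omega)=\ip{(1,x)}{U(\omega)}$ with $U$ of degree at most $d$. Set $c_j=(1,x_j)$ and $r_j=\rho_j/(2+2R)$. Each $c\in\ball{c_j}{r_j}$ can be written as $\tau(1,x)$, with $\tau\in[1/2,3/2]$ and $\|x-x_j\|\le\rho_j$. So \eqref{eq:star} holds with $\epsilon_j=2\delta_j$. Property $({\rm P}_\gamma)$ gives $\phi(x_j)=0$ for large $j$, a contradiction.
\end{proof}

The next lemma shows that, under \eqref{eq:star}, stationarity of $q_j$ passes in the limit to all the components of $U$.

\begin{lemma}\label{lem:stat}
Let $U$, $c_j$, $r_j$, $\epsilon_j$ be as in the definition of $({\rm P}_\gamma)$, with $\gamma\ge2$. Let $\pi_j:[0,1]\to\Omega$ be curves with uniformly bounded first and second derivatives, such that $q_j(\pi_j(0))<0$ and $(q_j\circ\pi_j)'(0)=0$. Then $U(\pi_j(0))\to0$ and $(U\circ\pi_j)'(0)\to0$.
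\end{lemma}

\begin{proof}
By Taylor's formula $q_j(\pi_j(t))\le Kt^2$, so \eqref{eq:star} gives
\[
 \|U(\pi_j(t))\|\le(Kt^2+\epsilon_j)/r_j .
\]
The choice $t=0$ proves the first assertion. With $t=\sqrt{\epsilon_j}$ one obtains
\[
 \|(U\circ\pi_j)'(0)\|\le\frac{\|U(\pi_j(t))\|+\|U(\pi_j(0))\|}{t}+Kt\le K\frac{\sqrt{\epsilon_j}}{r_j}\longrightarrow0 .\qedhere
\]
\end{proof}

The following lemma is the core of the paper. Its last step, the subtraction of a zero from a minimizer, is a familiar device in the theory of copositive matrices; see \cite{DicHil16} for the local study of those matrices through their zeros.

\begin{lemma}\label{lem:pol}
If $\Omega$ is a polytope and $d\in\{1,2,3\}$, then $(\Omega,d)$ has property $({\rm P}_{d!})$.
\end{lemma}

\begin{proof}
A polytope is a finite union of simplices, so it suffices to treat a simplex. In barycentric coordinates one may assume that $\Omega=\Delta_N$ and that $U$ is homogeneous of degree $d$.

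Let $d=1$. At a vertex where $U$ vanishes, so does $q_j$. At any other vertex, \eqref{eq:star} gives $q_j>0$ for large $j$. This settles the case.

The cases $d=2$ and $d=3$ are now proved in this order, by a common argument. Suppose that, along a subsequence, $q_j$ has a minimizer $\omega_j$ on $\Delta_N$ with $q_j(\omega_j)<0$. Passing to a further subsequence, assume that all the $\omega_j$ have the same support and that $\omega_j\to\bar\omega$. Restrict $U$ to the face determined by this support. One may thus assume that all the coordinates of every $\omega_j$ are positive.

\emph{Step 1.} For $w\in\Delta_N$, the derivative of $q_j$ at $\omega_j$ in the direction $w-\omega_j$ is zero. Lemma \ref{lem:stat}, applied to the segments from $\omega_j$ to $w$, gives $U(\bar\omega)=0$ and $\Der U(\bar\omega)(w-\bar\omega)=0$. By Euler's identity $\Der U(\bar\omega)\bar\omega=d\,U(\bar\omega)=0$. Since $\Delta_N$ spans $\R^N$, it follows that $\Der U(\bar\omega)=0$.

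In the polynomial $s\mapsto U(\omega+s\bar\omega)$, the coefficients of $s^d$ and $s^{d-1}$ are $U(\bar\omega)$ and $\Der U(\bar\omega)\omega$, and both vanish. As $d\le3$, this polynomial is affine:
\begin{equation}\label{eq:affine}
 U(\omega+s\bar\omega)=U(\omega)+sV(\omega),\qquad\forall\omega\in\R^N,\ \forall s\in\R .
\end{equation}
Here $V=0$ if $d=2$, while $V(\omega)=\Der U(\omega)\bar\omega$ is homogeneous of degree two if $d=3$.

\emph{Step 2.} For all large $j$ one has $\ip{c_j}{V(\cdot)}\ge0$ on $\Delta_N$. Only the case $d=3$ needs a proof. For $w\in\Delta_N$ and $t\in(0,1]$, formula \eqref{eq:affine} gives
\[
 U(tw+(1-t)\bar\omega)=t^2V(w)+t^3\big(U(w)-V(w)\big).
\]
Insert this in \eqref{eq:star}, divide by $t^2$ and take $t=\epsilon_j^{1/3}$. The result is
\[
 \ip{c_j}{V(w)}+K\epsilon_j^{1/3}\ge r_j\|V(w)\|,\qquad\forall w\in\Delta_N .
\]
Since $\epsilon_j=o(r_j^6)$, one has $\epsilon_j^{1/3}=o(r_j^2)$. The case $d=2$ of the lemma, applied to $V$, proves the claim.

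\emph{Step 3.} Fix a large $j$. The coordinates of $\omega_j$ are positive, so $\omega'=(\omega_j-s\bar\omega)/(1-s)$ belongs to $\Delta_N$ for small $s>0$. By \eqref{eq:affine} and Step 2,
\[
 q_j(\omega')=\frac{q_j(\omega_j)-s\ip{c_j}{V(\omega_j)}}{(1-s)^d}\le\frac{q_j(\omega_j)}{(1-s)^d}<q_j(\omega_j).
\]
This contradicts the minimality of $\omega_j$.
\end{proof}

\begin{lemma}\label{lem:ell}
If $\Omega$ is an ellipsoid, then $(\Omega,2)$ has property $({\rm P}_4)$.
\end{lemma}

\begin{proof}
One may take $\Omega=\Uball$. Suppose that, along a subsequence, $q_j$ has a minimizer $\omega_j$ with $q_j(\omega_j)<0$, and that $\omega_j\to\bar\omega$. By \eqref{eq:star}, $\|U(\omega_j)\|\le\epsilon_j/r_j$, so $U(\bar\omega)=0$.

If infinitely many $\omega_j$ are interior points, Lemma \ref{lem:stat} applied to segments gives $\Der U(\bar\omega)=0$. Then $q_j$ is a quadratic form in $\omega-\bar\omega$. Moving an interior $\omega_j$ slightly away from $\bar\omega$ lowers $q_j$, which is impossible.

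So assume $\|\omega_j\|=1$ for all $j$. Applying Lemma \ref{lem:stat} to great circles through $\omega_j$, one sees that $\Der U(\bar\omega)$ vanishes on $\bar\omega^\perp$. With $a=-\frac12\Der U(\bar\omega)\bar\omega$ it follows that
\begin{equation}\label{eq:split}
 U(\omega)=(1-\|\omega\|^2)\,a+V(\omega-\bar\omega),
\end{equation}
where $V$ is homogeneous of degree two. A contradiction is reached once it is shown that $\ip{c_j}{a}\ge0$ and $\ip{c_j}{V(\cdot)}\ge0$ for large $j$.

At the point $\omega=(1-\sqrt{\epsilon_j})\bar\omega$, inequality \eqref{eq:star} gives $\ip{c_j}{a}\ge r_j\|a\|-K\sqrt{\epsilon_j}$. This proves the first claim when $a\ne0$, and the claim is trivial when $a=0$.

For the second, let $c\in\ball{c_j}{r_j}$, and suppose that the least eigenvalue $-\mu$ of the form $Q=\ip{c}{V(\cdot)}$ is negative. Take a corresponding unit eigenvector $e$ with $\ip{e}{\bar\omega}\le0$. Put $\tau=\epsilon_j^{1/4}$, which is at most $1$ for large $j$, and $w=e-\tau\bar\omega$. Then $1\le\|w\|\le2$. The form $Q+\mu\|\cdot\|^2$ has $e$ in its kernel, so $Q(w)+\mu\|w\|^2\le K\tau^2$. The point $\bar\omega+\lambda w$ lies on the unit sphere for
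\[
 \lambda=-2\ip{\bar\omega}{w}/\|w\|^2\ge\tau/2 .
\]
At that point \eqref{eq:star} and \eqref{eq:split} give $\lambda^2Q(w)\ge-\epsilon_j$. Therefore $\mu\le K\tau^2+4\epsilon_j/\tau^2\le K\sqrt{\epsilon_j}$. As $c$ was arbitrary in $\ball{c_j}{r_j}$,
\[
 \ip{c_j}{V(y)}+K\sqrt{\epsilon_j}\ge r_j\|V(y)\|,\qquad\forall y\in[-1,1]^k .
\]
Since $\sqrt{\epsilon_j}=o(r_j^2)$, Lemma \ref{lem:pol} shows that, for large $j$, $\ip{c_j}{V(\cdot)}$ is nonnegative on the cube, and hence on $\R^k$.
\end{proof}

\begin{lemma}\label{lem:int}
If $\Omega\subset\R$ is a compact interval, then $(\Omega,d)$ has property $({\rm P}_d)$ for every $d\ge1$.
\end{lemma}

\begin{proof}
Suppose that $q_j(\omega_j)<0$ along a subsequence, with $\omega_j\to\bar\omega$. As before $U(\bar\omega)=0$, so $\omega_j\ne\bar\omega$. Up to a reflection and a subsequence, $\omega_j>\bar\omega$. Write $U(\omega)=(\omega-\bar\omega)^\nu W(\omega)$, with $W(\bar\omega)\ne0$ and $\nu\le d$. Then $\ip{c_j}{W(\omega_j)}<0$. There is $\tau_0>0$ such that, for large $j$ and $0<\tau\le\tau_0$, the point $\omega=\omega_j+\tau$ lies in $\Omega$ and $\|W(\omega)\|\ge\|W(\bar\omega)\|/2$. At such a point \eqref{eq:star} reads
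\[
 \epsilon_j\ge(\omega-\bar\omega)^\nu\big(r_j\|W(\omega)\|-\ip{c_j}{W(\omega)}\big).
\]
If $\nu=d$, then $W$ is constant, and $\tau=\tau_0$ gives $\epsilon_j\ge r_j/K$. If $\nu<d$, use $\ip{c_j}{W(\omega)}\le K\tau$ and take for $\tau$ a small fixed multiple of $r_j$. This gives $\epsilon_j\ge r_j^{\nu+1}/K$. Both conclusions contradict $\epsilon_j=o(r_j^d)$.
\end{proof}

These criteria combine as follows.

\begin{proposition}\label{pro:orders}
Let $F$ be as in \eqref{eq:F} and let $C$ be a polyhedral cone. Then $F$ is $C$-escaping with order $\gamma$ in each of the following cases:

{\rm(a)} $\Omega$ is a polytope, $d\le3$ and $\gamma=d!$;

{\rm(b)} $\Omega$ is an ellipsoid, $d\le2$ and $\gamma=2d$;

{\rm(c)} $k=1$ and $\gamma=d$;

{\rm(d)} $\Omega$ is a polytope, $d\ge2$ and $\gamma=(k+1)(d-1)^k$;

{\rm(e)} $\Omega$ is an ellipsoid and $\gamma=(k+1)(2d-1)^k$.
\end{proposition}

\begin{proof}
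By Remark \ref{rem:facts}(iv), it is enough to treat a scalar residual. Cases (a) and (c), and case (b) with $d=2$, follow from Lemma \ref{lem:seq} together with Lemmas \ref{lem:pol}--\ref{lem:int}.

In case (d), a triangulation reduces the problem to $\Omega=\Delta_N$, with $N\le k+1$ and $q(x,\cdot)$ homogeneous of degree $d$. The residual is then equivalent to the convex function
\[
 \tilde\phi(x)=\max\Big\{[-q(x,\omega)]_+:\ \omega\in\R^N_+,\ \sum_i\omega_i^d=1\Big\}.
\]
For a nonempty $J\subseteq\{1,\dots,N\}$, restrict the form $q(x,\omega)+s\sum_i\omega_i^d$ to the variables indexed by $J$, and let $p_J(x,s)$ be the resultant of its $|J|$ partial derivatives. Up to normalization, this is the characteristic polynomial of a symmetric tensor, introduced by Qi \cite{Qi05}. By Remark \ref{rem:facts}(iii), its total degree is at most $|J|(d-1)^{|J|-1}\le\gamma$. It is nonzero, because the coefficient of $s^{|J|(d-1)^{|J|-1}}$ is the resultant of the forms $d\,\omega_i^{d-1}$, $i\in J$.

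If $s=\tilde\phi(x)>0$, the form $q(x,\omega)+s\sum_i\omega_i^d$ is nonnegative on $\R^N_+$ and vanishes at a nonzero point of $\R^N_+$. If $J$ is the support of that point, the partial derivatives indexed by $J$ vanish there. Thus $p_J(x,s)=0$, and Proposition \ref{pro:alg} applies.

Finally, let $\Omega=\Uball$. The mapping $y\mapsto2y/(1+\|y\|^2)$ sends $[-1,1]^k$ onto $\Uball$. Substitute it for $\omega$ and multiply $q$ by $(1+\|y\|^2)^d$. This gives an equivalent residual on the cube, of degree at most $2d$. So (e) follows from (d), and (b) with $d=1$ follows from (a).
\end{proof}

\section{Error bounds and their optimality}

The passage from escape to error bounds does not use the form \eqref{eq:F}, so it is stated for a general residual.

\begin{theorem}[Error bound under escape]\label{thm:red}
Given $\phi:\R^n\to[0,+\infty)$, let $S=\phi^{-1}(0)$. Suppose that:

{\rm(i)} $\phi$ is convex and semialgebraic;

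{\rm(ii)} $S\ne\varnothing$;

{\rm(iii)} $\phi$ is escaping with order $\gamma$.

\noindent Put $s=\min\{n,\,n-\dim S+1\}$. Then, for every $R>0$ there is $\kappa>0$ such that
\[
 \dist{x}{S}^{\gamma^s}\le\kappa\,\phi(x),\qquad\forall x\in R\Uball .
\]
\end{theorem}

\begin{proof}
After a translation, assume that $0$ is in the relative interior of $S$. Let $E_*$ be the linear span of $S$, and fix $R>0$. Being finite and convex, $\phi$ is bounded and Lipschitz continuous on $R\Uball$.

\emph{Step 1.} Let $E$ be a linear subspace strictly containing $E_*$, and put
\[
 S_\epsilon=\{x\in E\cap R\Uball:\ \phi(x)\le\epsilon\}.
\]
These sets are convex bodies in $E$. Suppose that $S_\epsilon$ contains a ball of $E$ of radius $2r$, with $r\le1$. Since $S$ has empty interior in $E$, that ball contains a ball of radius $r$ centered at a point where $\phi>0$. Hypothesis (iii) gives $\eta r^\gamma\le\epsilon$. So the inradius of $S_\epsilon$ is $O(\epsilon^{1/\gamma})$. By Lemma \ref{lem:thin}, there is a unit vector $v\in E$ such that
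\[
 |\ip{v}{x}|\le K\phi(x)^{1/\gamma},\qquad\forall x\in E\cap R\Uball .
\]
In particular, the hyperplane $E'=E\cap v^\perp$ of $E$ contains $S\cap R\Uball$, and hence $E_*$. The orthogonal projection $x'$ onto $E'$ of a point $x\in E\cap R\Uball$ lies in $R\Uball$. By Lipschitz continuity and boundedness of $\phi$,
\[
 \|x-x'\|+\phi(x')\le K\phi(x)^{1/\gamma}.
\]

\emph{Step 2.} Let $c=n-\dim S$. Starting from $E=\R^n$, apply Step 1 $c$ times. For every $x\in R\Uball$ this produces $z\in E_*\cap R\Uball$ with
\begin{equation}\label{eq:proj}
 \|x-z\|+\phi(z)\le K\phi(x)^{1/\gamma^{c}}.
\end{equation}
If $c=n$, then $z=0\in S$ and the proof is complete.

\emph{Step 3.} Let $c<n$, and choose $\rho\in(0,1]$ with $E_*\cap\rho\Uball\subseteq S$. Let $z\in E_*\cap R\Uball$ have distance $\delta>0$ from $S$, and put $\lambda=\delta/(2R)\le1/2$. The point $z'=(1-\lambda)z$ is within $\delta/2$ of $z$, so $\phi(z')>0$. Every point of $E_*\cap\ball{z'}{\lambda\rho}$ is a convex combination of $z$ and a point of $S$, so $\phi\le\phi(z)$ on this ball. Hypothesis (iii) gives $\phi(z)\ge\eta(\lambda\rho)^\gamma$. Thus $\dist{z}{S}\le K\phi(z)^{1/\gamma}$. Together with \eqref{eq:proj}, this yields $\dist{x}{S}\le K\phi(x)^{1/\gamma^{c+1}}$.
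\end{proof}

A first consequence is the exact worst-case exponent for convex functions with a piecewise algebraic graph. It may be compared with the estimates for convex polynomial systems in \cite{BoLiYa14}, and for general semialgebraic functions in \cite{BasMoh24}.

\begin{corollary}
Let $\phi:\R^n\to[0,+\infty)$ be convex and semialgebraic, with nonempty zero set $S$. Suppose that its graph is covered by finitely many algebraic hypersurfaces, each of degree at most $D$. Then $\dist{\cdot}{S}^{D^n}$ is at most a multiple of $\phi$ on every bounded set. No exponent smaller than $D^n$ is valid for all such functions.
\end{corollary}

\begin{proof}
The estimate follows from Proposition \ref{pro:alg} and Theorem \ref{thm:red}. For optimality, take
\[
 \phi(x)=\max\{[x_1]_+^D-x_2,\ \dots,\ [x_{n-1}]_+^D-x_n,\ [x_n]_+^D\}.
\]
Its zeros satisfy $x_1\le0$, while $\phi(t,t^D,\dots,t^{D^{n-1}})=t^{D^n}$ for $t>0$.
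\end{proof}

The main error bound now follows.

\begin{theorem}[Error bounds under polynomial uncertainty]\label{thm:main}
With reference to $(\GE)$, suppose that:

{\rm(i)} $F$ has the form \eqref{eq:F} and $C$ is a polyhedral cone;

{\rm(ii)} $\Sol\ne\varnothing$;

{\rm(iii)} $\Omega$, $d$ and $\gamma$ are as in one of the cases {\rm(a)--(e)} of Proposition \ref{pro:orders}.

\noindent Then \eqref{eq:EB} holds with $L=\gamma^s$, where $s=\min\{n,\,n-\dim\Sol+1\}$. In particular, it holds with $L=\gamma^n$.
\end{theorem}

\begin{proof}
By Remark \ref{rem:facts}(iv) and Proposition \ref{pro:orders}, Theorem \ref{thm:red} applies to $\phi=\exc{F(\cdot)}{C}$. On bounded sets, a valid exponent can be replaced by any larger one.
\end{proof}

For the lower estimates, one-dimensional examples are linked in a chain, in the manner of the examples of Koll\'ar \cite{Koll99} and Sturm \cite{Stur00}.

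\begin{lemma}\label{lem:chain}
Let $g,h$ be polynomials of degree at most $d$, with $h\ge0$ on $\Omega$, and put $\psi(t)=\max_\Omega(tg-h)$. Suppose that $0<\psi(t)\le Kt^N$ for all small $t>0$, where $N\ge1$. Let $C=\R^n_+$ and
\[
 f_i(x,\omega)=x_{i+1}-x_i\,g(\omega)+h(\omega),\qquad i=1,\dots,n,
\]
where $x_{n+1}$ stands for $0$. Then $0\in\Sol\subseteq\{x:x_1\le0\}$. Moreover, there are points $x(t)\to0$, as $t\to0^+$, with $x_1(t)=t$ and $\exc{F(x(t))}{C}\le Kt^{N^n}$. Consequently \eqref{eq:EB} fails for every $L<N^n$.
\end{lemma}

\begin{proof}
The inclusion amounts to $x_{i+1}\ge\psi(x_i)$ for $i=1,\dots,n$. It holds at $0$ because $h\ge0$. If $tg(\omega)>h(\omega)$ and $t>0$, then $g(\omega)>0$, so $\psi$ is positive on the whole of $(0,+\infty)$. A solution with $x_1>0$ would thus have $x_2,\dots,x_{n+1}>0$, which is impossible. Define $x_1(t)=t$ and $x_{i+1}(t)=\psi(x_i(t))$ for $i<n$. Only the last inequality is violated at $x(t)$, and the violation is $\psi(x_n(t))\le Kt^{N^n}$.
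\end{proof}

\begin{example}\label{ex:links}
The hypotheses of Lemma \ref{lem:chain} hold in the following cases. Throughout, $t>0$ is small.

(i) \emph{Interval, degree $d$, $N=d$.} On $[0,1]$ take $g=\omega^{d-1}$ and $h=\omega^d$. The function $tg-h$ is positive at $t/2$, and it can be positive only where $\omega<t$. So $0<\psi(t)\le t^d$.

(ii) \emph{Square, degree $3$, $N=6$.} On $[0,1]^2$ take $g=\omega_1\omega_2$ and $h=\omega_1^3+\omega_2^2$. Then
\[
 tg-h=\tfrac14t^2\omega_1^2-\omega_1^3-\big(\omega_2-\tfrac12t\omega_1\big)^2 ,
\]
whence $\psi(t)=t^6/432$.

(iii) \emph{Disc, degree $1$, $N=2$.} On the disc $\omega_1^2+(\omega_2-1)^2\le1$ take $g=\omega_1$ and $h=\omega_2$. Then $\psi(t)=\sqrt{1+t^2}-1$.

(iv) \emph{Disc, degree $2$, $N=4$.} On the same disc take $g=\omega_1\omega_2$ and $h=\omega_2^2$. The function $tg-h=\omega_2(t\omega_1-\omega_2)$ is positive at the maximizer in (iii). Wherever it is positive, $\omega_1^2\le2\omega_2<2t\omega_1$, so $0<\omega_1<2t$ and $\omega_2<2t^2$. Thus $\psi(t)\le4t^4$.

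(v) \emph{Cube or ball, degree $2e\ge4$, $N=2(e-1)e^{k-1}+2>e^k$.} Let $\Omega$ be $[-1,1]^k$ or the unit ball of $\R^k$, and take
\[
 g=\omega_1\omega_k^{2e-2},\qquad h=\omega_1^2\omega_k^{2e-2}+\sum_{i=1}^{k-1}(\omega_{i+1}-\omega_i^e)^2 .
\]
At the point with $\omega_i=(t/2)^{e^{i-1}}$ one has $tg>h$. Wherever $tg>h$, one has $0<\omega_1<t$ and
\[
 h<tg\le t^2\omega_k^{2e-2}\le t^2\omega_k^2 .
\]
Hence $|\omega_{i+1}-\omega_i^e|\le t|\omega_k|$ for all $i<k$. The $e$-th power is Lipschitz continuous on $[-1,1]$, so $|\omega_k-\omega_1^{e^{k-1}}|\le Kt|\omega_k|$. For small $t$ this gives $|\omega_k|\le2t^{e^{k-1}}$, and therefore $\psi(t)\le Kt^N$.

(vi) \emph{Ellipsoid of dimension $(p+1)(p+4)/2$, degree $3$, $N=2^p+2$, for $p\ge1$.} This example lifts quartic terms to cubic ones, a device used by Nesterov \cite{Nest03}. The variables are $w=(w_0,\dots,w_p)$ and a symmetric matrix $Y=(Y_{il})_{i,l=0}^p$, and
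\[
 \Omega=\{(w,Y):\ 2\|w\|^2+\|Y\|^2\le3\}.
\]
Put $h_0=1-w^\top Yw$ and $\rho=\|w\|^2$. On $\Omega$,
\[
 (1-h_0)^2\le\rho^2(3-2\rho)=1-(\rho-1)^2(2\rho+1)\le1-(\rho-1)^2 .
\]
So $h_0\ge0$ and $(\rho-1)^2\le2h_0$. It follows that
\[
 \|Y-ww^\top\|^2=\|Y\|^2-2(1-h_0)+\rho^2\le(\rho-1)^2+2h_0\le4h_0 .
\]
Now take
\[
 g=Y_{1p}w_p,\qquad h=h_0+Y_{1p}^2+\sum_{i=1}^{p-1}(w_{i+1}-Y_{ii})^2 .
\]
One has $tg>h$ when $w_i=(t/2)^{2^{i-1}}$ for $i\ge1$, $w_0$ is chosen so that $\|w\|=1$, and $Y=ww^\top$. Wherever $tg>h$, the number $\delta=t|w_p|$ is positive, $|Y_{1p}|<\delta$ and $h<tg<\delta^2$. Hence $\|Y-ww^\top\|\le2\delta$. This gives $|w_1w_p|\le3\delta$, that is $|w_1|\le3t$, and also $|w_{i+1}-w_i^2|\le3t|w_p|$ for $1\le i<p$. As in (v), it follows that $|w_p|\le Kt^{2^{p-1}}$. Therefore $\psi(t)\le Kt^{2^p+2}$.
\end{example}

\begin{theorem}[Worst-case exponents]\label{thm:sharp}
Let $n\ge1$. The following assertions hold.

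{\rm(i)} $\Lpol(n,1,d)=\Lell(n,1,d)=d^n$ for every $d\ge1$.

{\rm(ii)} If $k\ge2$, then $\Lpol(n,k,d)=(d!)^n$ for $d=1,2,3$, and $\Lell(n,k,d)=(2d)^n$ for $d=1,2$.

{\rm(iii)} If $d\ge4$, then
\begin{align*}
 \lfloor d/2\rfloor^{nk}&\le\Lpol(n,k,d)\le(k+1)^n(d-1)^{nk},\\
 \lfloor d/2\rfloor^{nk}&\le\Lell(n,k,d)\le(k+1)^n(2d-1)^{nk}.
\end{align*}

{\rm(iv)} If $p\ge1$ and $k\ge(p+1)(p+4)/2$, then $\Lell(n,k,3)\ge(2^p+2)^n$.
\end{theorem}

\begin{proof}
The upper estimates are given by Theorem \ref{thm:main}. The lower ones follow from Lemma \ref{lem:chain} and Example \ref{ex:links}, with $e=\lfloor d/2\rfloor$ in item (v). An example in dimension $k$ serves in every higher dimension, because a polytope, or an ellipsoid, is a coordinate projection of a set of the same kind in any larger space.
\end{proof}

\section{Applications to optimization}

\subsection{Copositive programming}

Let $\mathcal C_N$ be the cone of copositive matrices of order $N$, that is, of the symmetric matrices whose quadratic form is nonnegative on $\R^N_+$. For a feasible linear matrix inequality of order $N$, the exponent in Sturm's theorem \cite{Stur00} is at most $2^{N-1}$. The next result shows that copositive systems have the same worst exponent as semidefinite ones in terms of the number of variables, and a much larger one in terms of the order.

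\begin{theorem}[Error bound for copositive systems]\label{thm:cop}
Let $M$ be an affine mapping from $\R^n$ to the symmetric matrices of order $N$, and suppose that $S=\{x:M(x)\in\mathcal C_N\}$ is nonempty. Put
\[
 s=\min\{n,\ n-\dim S+1,\ N(N+1)/2\}.
\]
Then, for every $R>0$ there is $\kappa>0$ such that
\[
 \dist{x}{S}^{2^s}\le\kappa\,\dist{M(x)}{\mathcal C_N},\qquad\forall x\in R\Uball .
\]
Conversely, let $N\ge3$ and $n=\lfloor(N+1)/4\rfloor^2$. Then there is such a system, of order $N$ and in $n$ variables, for which no exponent smaller than $2^n$ is valid.
\end{theorem}

\begin{proof}
Let $\phi(x)=\max_{\omega\in\Delta_N}[-\omega^\top M(x)\omega]_+$. Then $\phi(x)\le\dist{M(x)}{\mathcal C_N}$. Adding $\phi(x)$ to every entry of $M(x)$ gives a copositive matrix, so the two quantities are equivalent. The mapping $M$ is constant along the kernel of its linear part, and the orthogonal complement of this kernel has dimension at most $N(N+1)/2$. The estimate follows from Theorem \ref{thm:main}, case (a) with $d=2$, applied on that complement.

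For the converse, let $p=\lfloor(N+1)/4\rfloor$. By adding zero rows and columns, it suffices to treat $N=4p-1$. Divide the indices into three classes, labelled by $i\in\{1,\dots,p\}$, $j\in\{1,\dots,p\}$ and $l\in\{2,\dots,2p\}$. Every entry of $M(x)$ whose two indices lie in the same class, the diagonal included, is set equal to $1$. The quadratic form is then affine along each direction that moves mass between two indices of one class. As in the argument of Motzkin and Straus \cite{MotStr65}, its minimum on $\Delta_N$ is attained at a point supported on at most one index of each class. So only the $3\times3$ principal blocks indexed by triples $(i,j,l)$ matter.

The entries of $M(0)$ joining different classes are $-\cos\alpha_{ij}$, $-\cos\beta_{il}$ and $-\cos\sigma_{jl}$, where
\[
 \alpha_{ij}=\tfrac\pi3+\eta(i+j)^2,\qquad\beta_{il}=\tfrac\pi3+\eta(l^2-2il),\qquad\sigma_{jl}=\tfrac\pi3-2\eta jl .
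\]
Here $\eta>0$ is so small that all the angles lie in $(\pi/4,\pi/2)$. The three angles of a triple add up to $\pi+\eta(i+j-l)^2$. The proper principal minors of its block are positive, and its determinant is
\[
 1-\cos^2\alpha-\cos^2\beta-\cos^2\sigma-2\cos\alpha\cos\beta\cos\sigma .
\]
This expression vanishes when $\alpha+\beta+\sigma=\pi$, and it increases strictly with each angle in $(0,\pi/2)$. Hence the block is positive definite if $l\ne i+j$. For the $n=p^2$ triples with $l=i+j$, it is positive semidefinite with a one-dimensional kernel. By the Perron--Frobenius theorem, that kernel is spanned by a positive vector. Call these singular blocks $B_1,\dots,B_n$. No two of them share an off-diagonal position, since any two of $i$, $j$, $i+j$ determine the third.

If $w>0$ spans the kernel of $B_\tau$, put
\[
 T_\tau=\begin{pmatrix}0&w_3&-w_2\\ w_3&0&0\\ -w_2&0&0\end{pmatrix},\qquad
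 Z=\begin{pmatrix}0&1&1\\1&0&1\\1&1&0\end{pmatrix}.
\]
Then $w^\top T_\tau w=0$, $T_\tau w\ne0$ and $w^\top Zw>0$. Define $M(x)$ by replacing each $B_\tau$ with $B_\tau+x_\tau T_\tau+x_{\tau+1}Z$, where $x_{n+1}=0$.

For small $x$, the blocks with $l\ne i+j$ stay positive definite. The other blocks have negative off-diagonal entries, so they are copositive exactly when they are positive semidefinite. The least eigenvalue of $B_\tau+tT_\tau+t'Z$ is analytic near $(0,0)$. At that point its derivative in $t$ is zero and its derivative in $t'$ is positive. By the implicit function theorem, near $(0,0)$ it is nonnegative exactly when $t'\ge\psi_\tau(t)$, for a function $\psi_\tau(t)=O(t^2)$. Moreover $\psi_\tau(t)>0$ for small $t\ne0$. Indeed, $w^\top(B_\tau+tT_\tau)w=0$ while $(B_\tau+tT_\tau)w\ne0$, so $B_\tau+tT_\tau$ is not positive semidefinite.

Near $0$ the system therefore reads $x_{\tau+1}\ge\psi_\tau(x_\tau)$, $\tau=1,\dots,n$. It follows that $0$ is an isolated solution, and $S=\{0\}$ by convexity. At the point with $x_1=t$ and $x_{\tau+1}=\psi_\tau(x_\tau)$ for $\tau<n$, only the last block fails to be copositive. There $\phi(x)=O(x_n^2)=O(t^{2^n})$, while $\dist{x}{S}\ge|t|$.
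\end{proof}

\subsection{Exact penalization without qualification conditions}

Consider the problem
\[
 \min\varphi(x)\quad\text{subject to}\quad F(x)\subseteq C \tag{$\mathcal P$}
\]
together with the penalty functions
\[
 \varphi_{\lambda,\theta}(x)=\varphi(x)+\lambda\,\exc{F(x)}{C}^\theta,\qquad\lambda>0,\ \theta>0 .
\]
Such a function is called exact at a local solution of $(\mathcal P)$ if it has an unconstrained local minimum there. In \cite{Uder19}, exactness with $\theta=1$ is derived from metric $C$-increase. For the mappings \eqref{eq:F} that assumption can be dropped, at the price of a smaller power.

\begin{theorem}[Exact penalization]
With reference to $(\mathcal P)$, suppose that:

{\rm(i)} $F$ has the form \eqref{eq:F} and $C$ is a polyhedral cone;

{\rm(ii)} $\Omega$, $d$ and $\gamma$ are as in one of the cases {\rm(a)--(e)} of Proposition \ref{pro:orders};

{\rm(iii)} $\bar x$ is a local solution, and $\varphi$ is Lipschitz continuous near $\bar x$.

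\noindent Then $\varphi_{\lambda,\theta}$ is exact at $\bar x$ for $\theta=\gamma^{-n}$ and all large $\lambda$. In cases {\rm(a)} and {\rm(b)} with $k\ge2$, and in case {\rm(c)}, this power is optimal: the class contains a problem with a linear objective and a solution at which no $\varphi_{\lambda,\theta}$ with $\theta>\gamma^{-n}$ is exact.
\end{theorem}

\begin{proof}
Let $\beta$ be a Lipschitz constant of $\varphi$ near $\bar x$. For $x$ close to $\bar x$, let $z$ be the projection of $x$ onto the closed convex set $\Sol$, so that $\|z-\bar x\|\le\|x-\bar x\|$. By local optimality and Theorem \ref{thm:main},
\[
 \varphi(x)\ge\varphi(z)-\beta\|x-z\|\ge\varphi(\bar x)-\beta\kappa^\theta\,\exc{F(x)}{C}^\theta .
\]
Thus every $\lambda\ge\beta\kappa^\theta$ gives exactness.

For the last assertion, take the system of Lemma \ref{lem:chain} built from the appropriate item among (i)--(iv) of Example \ref{ex:links}, so that $N=\gamma$. The origin minimizes $\varphi(x)=-x_1$ on $\Sol$. If $\theta\gamma^n>1$, then for every $\lambda>0$ and all small $t>0$,
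\[
 \varphi_{\lambda,\theta}(x(t))\le-t+\lambda Kt^{\theta\gamma^n}<0=\varphi_{\lambda,\theta}(0).\qedhere
\]
\end{proof}

\end{document}
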